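# A Short Convergence Proof for Decoupled Greedy Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When the modules of a neural network are trained simultaneously on local losses, every module after the first runs stochastic gradient descent on inputs whose distribution keeps moving. Belilovsky, Leconte, Caccia, Eickenberg and Oyallon (2021) proved that this scheme, Decoupled Greedy Learning (DGL), converges when the drift is summable in total variation. We give a shorter proof of their result, with the same assumptions and constants. The cost of the drift is written as one integral over pairs of samples, which a single application of the Cauchy–Schwarz inequality bounds. The proof needs no estimate of the gradient bias, no estimate of the full gradient, and no pointwise convergence of densities. As a separate complement, we prove convergence when the limiting distribution depends on the training run.

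## 1. Introduction

Under back-propagation, a layer cannot be updated until the rest of the network has processed its output. Jaderberg et al. (2017) call this *update locking*. DGL (Belilovsky et al., 2020, 2021) removes it by giving each module its own loss, as in greedy layerwise training (Bengio et al., 2007), and training all modules at once. Each module must then learn from a predecessor that is still changing.

The main theoretical result of Belilovsky et al. (2021), the Proposition of their Section 3, quantifies the cost. Suppose that stochastic gradients have second moment at most $G$, and that the input density at time $t$ is at $L^1$ distance $c_t$ from its limit. Then the usual bound for non-convex stochastic gradient descent (SGD) acquires an extra term $G\sqrt{2c_t}$ per unit of step size. The original proof obtains this term by bounding the gradient bias and the full gradient separately, and then combining the two bounds along the random trajectory.

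We show that the term can be obtained at once. It bounds an inner product of two integrals, which is an integral over pairs of samples. Under the natural weight on pairs, the two sample gradients have second moments at most $Gc_t$ and $2G$. Their geometric mean is exactly $G\sqrt{2c_t}$.

Sec. 2 recalls the setting and Sec. 3 states the results. Sec. 4 compares the two proofs and gives an extension, and Sec. 5 discusses earlier work. Appendix A contains the entire proof of the main result.

## 2. Decoupled Greedy Learning

### 2.1 Preliminaries

A network is cut into modules, each with an auxiliary predictor and a non-negative local loss. At time $t$, module $j$ receives a sample or mini-batch $Z^t_{j-1}$, made of outputs of module $j-1$ and their labels. It takes a gradient step on its parameters $\Theta^t_j\in\mathbb R^d$, which include those of the auxiliary predictor.

The analysis concerns one module at a time, so we fix $j>1$ and omit it. Write $p_t$ for the density of $Z^t$, $p_*$ for the limiting density, and $\ell(z;\Theta)\ge0$ for the local loss. Densities are taken with respect to a fixed $\sigma$-finite measure $dz$, and gradients with respect to $\Theta$. Set

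$$
c_t\triangleq\int|p_t(z)-p_*(z)|\,dz,\qquad \mathcal L(\Theta)\triangleq\mathbb E_{p_*}[\ell(Z;\Theta)].
$$

### 2.2 Optimization of a Single Module

Given deterministic step sizes $\eta_t>0$, the module performs

$$
\Theta^{t+1}=\Theta^t-\eta_t\nabla\ell(Z^t;\Theta^t),\qquad Z^t\sim p_t. \tag{1}
$$

We keep the conventions that the original proof uses implicitly. The densities are deterministic, and $Z^t$ has density $p_t$ conditionally on $\Theta^t$. The initial risk $\mathbb E[\mathcal L(\Theta^0)]$ is finite. Finally, sample gradients are unbiased under the limiting density:

$$
\nabla\mathcal L(\Theta)=\mathbb E_{p_*}[\nabla\ell(Z;\Theta)]. \tag{2}
$$

## 3. Theoretical Analysis

We work under the four assumptions of Belilovsky et al. (2021). The statements below are proved in Appendix A.

**Assumption 1 (Smoothness).** The risk $\mathcal L$ has an $L$-Lipschitz gradient.

**Assumption 2 (Step sizes).** $\sum_t\eta_t=\infty$ and $\sum_t\eta_t^2<\infty$.

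**Assumption 3 (Second moment).** For some $G>0$, the bound $\mathbb E_{p_t}\|\nabla\ell(Z;\Theta)\|^2\le G$ holds for all $t$ and $\Theta$.

**Assumption 4 (Summable drift).** $\sum_t c_t<\infty$.

The drift enters through one inequality, which concerns a fixed parameter and does not involve the algorithm.

**Lemma 1.** *Suppose that Assumption 3 holds and that $c_t\to0$. Then for all $t$ and $\Theta$,*

$$
\|\nabla\mathcal L(\Theta)\|^2-\nabla\mathcal L(\Theta)^{\top}\mathbb E_{p_t}[\nabla\ell(Z;\Theta)]\le G\sqrt{2c_t}.
$$

Inserting it into the standard SGD argument gives the main result.

**Proposition 2 (Belilovsky et al., 2021).** *Suppose that Assumptions 1–4 hold. Then for every $T$,*

$$
\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2\le\mathbb E[\mathcal L(\Theta^0)]+G\sum_{t=0}^T\eta_t\Big(\sqrt{2c_t}+\frac{L\eta_t}{2}\Big), \tag{3}
$$

*and every sum in (3) has a finite limit as $T\to\infty$.*

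To state the resulting rate, let

$$
H_T\triangleq\sum_{t=0}^T\eta_t,\qquad S_T\triangleq\sum_{t=0}^T\eta_t\sqrt{c_t},\qquad B\triangleq\mathbb E[\mathcal L(\Theta^0)]+\frac{LG}2\sum_{t\ge0}\eta_t^2 .
$$

**Corollary 3.** *Under the same assumptions,*

$$
\min_{t\le T}\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2\le\frac{B+\sqrt2\,G\,S_T}{H_T}\longrightarrow0 .
$$

*If some $c_t$ is nonzero, the right side is $\mathcal O(S_T/H_T)$.*

The form $\mathcal O(S_T/H_T)$ is the one in the original corollary. It needs the proviso, since without drift it would assert that the gradient vanishes exactly after finitely many steps. The explicit bound covers both cases.

## 4. Comparisons and Extensions

Nothing in this section is used to prove the results of Sec. 3.

### 4.1 The Original Argument

**Comparison of the proofs.** Both proofs begin with the smoothness inequality and end with a telescoping sum. Almost all of the original proof lies between these two steps, and the table shows what becomes of it.

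| Step | Belilovsky et al. (2021) | Appendix A |
|---|---|---|
| Second moment under $p_*$ | Fubini, almost everywhere convergence of $p_t$, Fatou | Truncation and monotone convergence |
| Norm of the gradient bias | Triangle inequality, square-root splitting, Cauchy–Schwarz | Not needed |
| Inner product with $\nabla\mathcal L$ | Cauchy–Schwarz in $\mathbb R^d$ | Cauchy–Schwarz on pairs |
| Mean of the error over $\Theta^t$ | Triangle inequality, Cauchy–Schwarz | Not needed, as the bound is constant |
| Norm of $\nabla\mathcal L$ | Jensen | Not needed |

Neither of the original lemmas is assumed. Both are recovered along the way, as (4) and as the expectation of (6). Moreover, the proof of inequality (3) uses only $c_t\to0$. Summability is needed only to keep its right side bounded.

**The square root.** The one-step bound has drift term $G\sqrt{2c_t}$ in Section 3 of Belilovsky et al. (2021). In their appendix, and in the 2020 version, it is printed as $\sqrt2\,Gc_t$. The first form is the one used in their Proposition, and the following example shows that it is the correct one.

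Let $z\in\{0,1\}$, $0<\delta<1$ and $\ell(z;\Theta)=(1+z/\sqrt\delta)(1+\sin\Theta)$. Let $p_0$ be concentrated at $z=0$, and for $t\geq1$ let $p_t=p_*$ give mass $\delta$ to $z=1$. Then $c_0=2\delta$ and $\mathcal L(\Theta)=(1+\sqrt\delta)(1+\sin\Theta)$, and we can take $G=4$ and $L=2$. From $\Theta^0=0$ we reach $\Theta^1=-\eta_0$, so

$$
\mathcal L(\Theta^1)-\mathcal L(\Theta^0)+\eta_0\,\mathcal L'(\Theta^0)^2\ge\eta_0\sqrt\delta .
$$

For any fixed $C$, this exceeds $C\eta_0c_0+LG\eta_0^2/2$ when $\eta_0=\delta$ is small enough.

### 4.2 Random Input Densities

If the previous module is itself trained by SGD, its output density is random, and its limit can depend on the whole run. Conditioning on the past then no longer fixes $\mathcal L$, so this case lies outside Sec. 2.2. It costs one more term.

Let $(\mathcal F_t)$ be a filtration for which $\Theta^0$ is $\mathcal F_0$-measurable and $Z^t$ is $\mathcal F_{t+1}$-measurable. Let $p_t$ be the conditional density of $Z^t$ given $\mathcal F_t$, and let $p_*$ be any jointly measurable random density. Put $\bar c_t\triangleq\mathbb E[c_t]$.

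**Proposition 4.** *Suppose that (2) and Assumptions 1–3 hold almost surely, with deterministic $L$ and $G$. If $\mathbb E[\mathcal L(\Theta^0)]$ and $\sum_t\bar c_t$ are finite, then*

$$
\sum_{t=0}^T\eta_t\,\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2\le\mathbb E[\mathcal L(\Theta^0)]+G\sum_{t=0}^T\eta_t\Big(\sqrt{2\bar c_t}+2\bar c_t+\frac{L\eta_t}{2}\Big),
$$

*and both sides have finite limits as $T\to\infty$.*

The proof is in Appendix B.

## 5. Related work

The closest work is Belilovsky et al. (2020, 2021). Proposition 2 and its corollary are theirs. So are two ingredients that we retain: the moment bound under $p_*$, which we prove differently, and the use of $|p_*-p_t|\le p_*+p_t$. Our contribution to that result is the shorter route through Lemma 1.

Their model of drift has been adopted in split and federated learning (Mu and Shen, 2023; Mohammadabadi et al., 2023; Kou et al., 2026). These works carry the analysis over to other algorithms. We are not aware of an earlier simplification of the proof of (3).

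The argument by smoothness and telescoping is classical (Ghadimi and Lan, 2013; Bottou et al., 2018). Ajalloeian and Stich (2020) treat general biased gradients, taking a bound on the bias as a hypothesis. Bounds on a difference of means in terms of total variation and second moments are also known. Nishiyama (2022) gives the sharp one on the line, and a vector version proved by the same square-root splitting as in the DGL papers. Applying such bounds here would still require the moment bound under $p_*$ and a separate treatment of the inner product.

Our two devices are standard elsewhere. Truncation is the usual way to show that the integral of a non-negative function is lower semicontinuous in the measure. Writing an inner product of means as an integral over pairs is familiar from kernel two-sample testing (Gretton et al., 2012).

## 6. Conclusion

The convergence theorem for DGL follows from the standard SGD argument, one truncation, and one Cauchy–Schwarz inequality on pairs of samples, with no loss in the constants. With one additional term, the bound also holds when the limiting input distribution depends on the training run.

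## References

- A. Ajalloeian and S. U. Stich. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.
- E. Belilovsky, M. Eickenberg and E. Oyallon. Decoupled greedy learning of CNNs. *ICML*, 2020. arXiv:1901.08164.
- E. Belilovsky, L. Leconte, L. Caccia, M. Eickenberg and E. Oyallon. Decoupled greedy learning of CNNs for synchronous and asynchronous distributed learning. arXiv:2106.06401, 2021.
- Y. Bengio, P. Lamblin, D. Popovici and H. Larochelle. Greedy layer-wise training of deep networks. *Advances in Neural Information Processing Systems 19*, 2007.
- L. Bottou, F. E. Curtis and J. Nocedal. Optimization methods for large-scale machine learning. *SIAM Review*, 60(2), 2018.
- S. Ghadimi and G. Lan. Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*, 23(4), 2013.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR*, 13, 2012.
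- M. Jaderberg et al. Decoupled neural interfaces using synthetic gradients. *ICML*, 2017.
- Z. Kou, Z. Chen, J. Yang and C. Shen. Lean clients, full accuracy: hybrid zeroth- and first-order split federated learning. arXiv:2601.09076, 2026.
- S. M. S. Mohammadabadi, S. Zawad, F. Yan and L. Yang. Speed up federated learning in heterogeneous environment: a dynamic tiering approach. arXiv:2312.05642, 2023.
- Y. Mu and C. Shen. Communication and storage efficient federated split learning. arXiv:2302.05599, 2023.
- T. Nishiyama. Lower bounds for the total variation distance given means and variances of distributions. arXiv:2212.05820, 2022.

## Appendix A. Proofs

**Proof of Lemma 1.** Fix $\Theta$ and write $g(z)=\nabla\ell(z;\Theta)$. For all $s$ and $K>0$, replacing $p_*$ by $p_s$ changes the mean of $\min(\|g\|^2,K)$ by at most $Kc_s$. Hence $\mathbb E_{p_*}[\min(\|g\|^2,K)]\le G+Kc_s$. Letting $s\to\infty$, and then $K\to\infty$ by monotone convergence, gives

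$$
\mathbb E_{p_*}\|g\|^2\le G. \tag{4}
$$

By (2), the quantity to be bounded equals

$$
\iint g(w)^{\top}g(z)\;p_*(w)\big(p_*(z)-p_t(z)\big)\,dw\,dz .
$$

Give the pair $(w,z)$ the weight $p_*(w)\,|p_*(z)-p_t(z)|$. Under this weight, $\|g(w)\|^2$ has integral at most $Gc_t$, by (4). Likewise $\|g(z)\|^2$ has integral at most $\int\|g\|^2(p_*+p_t)\le2G$. By Cauchy–Schwarz, the double integral is at most $\sqrt{Gc_t}\,\sqrt{2G}=G\sqrt{2c_t}$. ∎

**Proof of Proposition 2.** A function with $L$-Lipschitz gradient satisfies $\mathcal L(\Theta+u)\le\mathcal L(\Theta)+\nabla\mathcal L(\Theta)^\top u+\frac L2\|u\|^2$ (Bottou et al., 2018, Section 4.1). For the update (1), this reads

$$
\mathcal L(\Theta^{t+1})\le\mathcal L(\Theta^t)-\eta_t\nabla\mathcal L(\Theta^t)^{\top}\nabla\ell(Z^t;\Theta^t)+\frac{L\eta_t^2}2\|\nabla\ell(Z^t;\Theta^t)\|^2. \tag{5}
$$

Condition on $\Theta^t$, and apply Lemma 1 and Assumption 3:

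$$
\mathbb E[\mathcal L(\Theta^{t+1})\mid\Theta^t]+\eta_t\|\nabla\mathcal L(\Theta^t)\|^2\le\mathcal L(\Theta^t)+G\eta_t\Big(\sqrt{2c_t}+\frac{L\eta_t}2\Big). \tag{6}
$$

All terms are non-negative, and their expectations are finite by induction on $t$. Taking expectations, summing over $t\le T$ and discarding $\mathbb E[\mathcal L(\Theta^{T+1})]\ge0$ gives (3).

Since $\eta_t\sqrt{2c_t}\le c_t+\eta_t^2/2$, Assumptions 2 and 4 bound the right side of (3) uniformly in $T$. Every sum in (3) is therefore nondecreasing and bounded, so it converges. ∎

**Proof of Corollary 3.** The left side of (3) is at least $H_T\min_{t\le T}\mathbb E\|\nabla\mathcal L(\Theta^t)\|^2$. The right side is at most $B+\sqrt2\,GS_T$, which stays bounded while $H_T\to\infty$. If $c_s>0$, then $B\le(B/S_s)\,S_T$ for all $T\ge s$, which gives the last claim. ∎

## Appendix B. Additional Proof for Random Input Densities

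**Proof of Proposition 4.** Since $\sum_t\bar c_t<\infty$, we have $c_t\to0$ almost surely. Thus, almost surely, (4) holds for every $\Theta$. Fix $t$ and write

$$
g=\nabla\ell(\cdot\,;\Theta^t),\qquad \gamma=g(Z^t),\qquad m=\mathbb E[\gamma\mid\mathcal F_t],\qquad v=\nabla\mathcal L(\Theta^t),\qquad e=v-m .
$$

Then $e=\int g\,(p_*-p_t)$, so Cauchy–Schwarz gives $\|e\|^2\le c_t\int\|g\|^2(p_*+p_t)\le2Gc_t$. Expanding $v=m+e$,

$$
\|v\|^2-v^{\top}\gamma=\|e\|^2+e^{\top}(2m-\gamma)+m^{\top}(m-\gamma).
$$

Because $m$ is $\mathcal F_t$-measurable, $\mathbb E[m^\top\gamma]=\mathbb E\|m\|^2$. The last term therefore has mean zero, and $\mathbb E\|2m-\gamma\|^2=\mathbb E\|\gamma\|^2\le G$. Applying Cauchy–Schwarz to the middle term yields

$$
\mathbb E\big[\|v\|^2-v^{\top}\gamma\big]\le2G\bar c_t+G\sqrt{2\bar c_t}.
$$

Inequality (5) holds almost surely. Taking its expectation, inserting this bound and summing over $t\le T$ gives the stated inequality. The limits are finite as in Appendix A, with $\sum_t\eta_t\bar c_t<\infty$ because the step sizes are bounded. ∎
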